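# Exact Quadratic Programs for Slack-Rescaled Ranking Need $\Omega(n^2/\log n)$ Inequalities in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cutting plane training of structured output rankers can be replaced by one small convex program. Blaschko, Mittal and Rahtu showed that a cutting plane for a complete preference graph on $n$ samples costs $O(n\log n)$ operations for arbitrary loss values. We consider programs with linear constraints, a differentiable convex objective and any number of auxiliary variables that reproduce the ranking loss exactly at every score vector. Margin rescaling always has such a program with $O(n\log n)$ inequalities. We prove that slack rescaling needs $\Omega(n^2/\log n)$ inequalities for explicit, exponentially spread loss values. We also determine the smallest size for every real loss vector, up to polylogarithmic factors. It is governed by the number of orders of magnitude among the loss differences, and is near-linear when the nonzero differences have polynomially bounded ratios. Finally, we show that the completion time polytope of $n$ jobs has extension complexity $\Omega(n^2/\log n)$ for suitable processing times of $O(n\log n)$ bits. This is within a logarithmic factor of the classical upper bound.

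## 1 Introduction

The ranking SVM [7] has one constraint for each preferred pair of samples, and much work has gone into avoiding this quadratic cost. Joachims [10] computes a cutting plane in $O(nR)$ time, after sorting, when there are $R$ possible ranks. Mittal et al. [12] extend this to structured losses with $R$ values, and Airola et al. [1] handle arbitrarily many ranks with unweighted pairs. Blaschko, Mittal and Rahtu [3] obtain $O(n\log n)$ operations for complete preference graphs and arbitrary structured losses. They find that slack rescaling performs better than margin rescaling, at the same cost per iteration.

These algorithms make one iteration cheap, but leave an outer loop over exponentially many constraints. Since they only sort and add, one might hope to compile them into a single small quadratic program. Goemans [6] did this for sorting itself, turning a sorting network into a description of the permutahedron with $O(n\log n)$ inequalities.

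We determine when this is possible for structured output ranking. Our programs have linear constraints and a differentiable convex objective, and must be exact at every score vector (Section 2). For margin rescaling, Goemans' construction readily gives size $O(n\log n)$. For slack rescaling, we show that $R\le n/2$ geometrically separated positive losses, with all other losses zero, force size $\Omega(nR/\log R)$ (Theorem 3). Thus the dependence on $R$ that [3] removed from the cutting plane iteration cannot be removed from the program. At $R=\lfloor n/2\rfloor$, writing down every pair is optimal up to a logarithmic factor.

We then treat every loss vector on the complete preference graph. For each sample, count the orders of magnitude among its nonzero loss differences to other samples, and let $\Lambda$ be the sum of these counts. The smallest size lies between $\Omega(\Lambda/\log^3 n)$ and $O(\Lambda\log^3 n)$ (Theorems 1 and 4). The upper bound holds for arbitrary real losses, without rounding.

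The lower bound also addresses a question in polyhedral combinatorics. The completion time polytope of single machine scheduling [14] is the weighted form of the permutahedron. The best previous bounds we know on its worst-case extension complexity are $\Omega(n\log n)$ and $O(n^2)$; see [4, 6, 11]. We prove $\Omega(n^2/\log n)$, using exponentially large processing times (Section 5).

Bounds based only on the zero pattern of a slack matrix [5] cannot give these results, because positive weights do not change that pattern. Brugger [4] showed that the hyperplane separation bound is also trivial for the canonical slack matrix of the completion time polytope. We exploit the magnitudes of the entries, an idea used in Shitov's tropical lower bounds [15]. We combine this with a subcube packing argument in the spirit of the satisfiability coding lemma [13].

## 2 Structured Output Ranking

There are $n\ge2$ samples. Sample $i$ has a joint feature vector $\phi_i$, a real structured loss $\Delta_i$, and a score $s_i=\langle w,\phi_i\rangle$. An edge $(i,j)$ of the preference graph asks that $i$ be ranked above $j$. Unless stated otherwise the graph is complete, with edge set $\mathcal E=\{(i,j):\Delta_i<\Delta_j\}$. The two hinge losses of [3] are

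$$F_{\rm margin}(s)=\sum_{(i,j)\in\mathcal E}(\Delta_j-\Delta_i-s_i+s_j)_+, \tag{1}$$

$$F_{\rm slack}(s)=\sum_{(i,j)\in\mathcal E}(\Delta_j-\Delta_i)(1-s_i+s_j)_+. \tag{2}$$

Training minimizes one of them plus a regularizer of $w$.

**Definition 1 (Formulation).** A formulation of $F:\mathbb R^n\to\mathbb R$ consists of a polyhedron $Q\subseteq\mathbb R^n\times\mathbb R^k$ and a differentiable convex function $q$ on $\mathbb R^n\times\mathbb R^k$ such that

$$F(s)=\min\{q(s,z):(s,z)\in Q\}\qquad\text{for all }s\in\mathbb R^n.$$

It is *linear* if $q$ is affine. Its *size* is the number of inequalities describing $Q$. We write $\operatorname{size}(F)$ for the smallest size.

Variables and equations are not counted, and coefficients may be arbitrary reals depending on $\Delta$. Convex quadratic programs are a special case. Substituting $s_i=\langle w,\phi_i\rangle$ and adding the regularizer gives an exact training program for any features. One slack variable per edge gives size at most $n(n-1)$.

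**Definition 2 (Scale count).** The *magnitude* of $x>0$ is $\lfloor\log_n x\rfloor$. Let $K_i$ be the number of distinct magnitudes among the nonzero numbers $|\Delta_j-\Delta_i|$, $1\le j\le n$. The *scale count* is $\Lambda=\sum_iK_i$.

We assume that the losses are not all equal, since otherwise both objectives vanish. Then $n\le\Lambda\le n(n-1)$.

## 3 An $O(\Lambda\log^3n)$ Linear Program

We begin with unweighted pairs, then treat bipartite graphs with real weights, and finally decompose the complete graph. Linear formulations are closed under nonnegative combinations, with sizes adding, and under affine substitutions. The first two lemmas are direct consequences of Goemans' construction [6].

**Lemma 1.** *Let $f$ be convex and invariant under permutations within each of several disjoint blocks of coordinates, with $m$ coordinates in these blocks altogether. Suppose that a linear program with $r$ inequalities has value $f(x)$ whenever every block of $x$ is nondecreasing. Then $f$ has a linear formulation of size $r+O(m\log m)$.*

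*Proof.* There are sorting networks for $k$ inputs with $O(k\log k)$ comparators [2]. Pass each block through one, relaxing each comparator $(u,v)\mapsto(u',v')$ to

$$u'\le u,\qquad u'\le v,\qquad u'+v'=u+v.$$

Require each output block to be nondecreasing, and feed the output to the given program. The pair $(u,v)$ is a convex combination of $(u',v')$ and $(v',u')$, so no relaxed comparator decreases $f$. Exact sorting is feasible and preserves $f$. The minimum is therefore $f(x)$. ∎

**Lemma 2.** *For any ordered partition $V_1,\dots,V_t$ of $m$ coordinates, the function*

$$\sum_{\alpha<\beta}\ \sum_{i\in V_\alpha,\ j\in V_\beta}(x_j-x_i)_+$$

*has a linear formulation of size $O(m\log m)$.*

*Proof.* The function $G(x)=\sum_{i<j}|x_i-x_j|$ is convex, symmetric, and linear on sorted vectors. Lemma 1 gives it a formulation of size $O(m\log m)$. Up to a linear term, the function in the statement is

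$$\tfrac12\Big(G(x)-\sum_\alpha G(x_{V_\alpha})\Big).$$

The subtracted terms are linear when each block is sorted. Apply Lemma 1 again. ∎

Taking $x=s+\Delta$ and grouping equal losses shows that $\operatorname{size}(F_{\rm margin})=O(n\log n)$ for every $\Delta$.

For slack rescaling, binary expansion reduces integer weights to Lemma 2. Real weights leave a small remainder, which we absorb exactly into an unweighted term. Absorbing a small perturbation into a simple dominant term is an idea that also appears in work of Hrubeš [9]. For $b\in\mathbb R^m$ and a scalar $a$, write

$$f_b(a)=\sum_{i=1}^m(a-b_i)_+.$$

**Lemma 3.** *Let $1\le m,m'\le n$ and let $p_1,\dots,p_{m'}\in[1,W]$ be real. Then $\sum_jp_jf_b(a_j)$, as a function of $(a,b)$, has a linear formulation of size $O((m+m')\log n\log(nW))$.*

*Proof.* Put $D=\lceil\log_2(m+1)\rceil$ and $\gamma=1/(D2^D)$. Write

$$p_j=1+\delta_j+\gamma z_j,\qquad 0\le\delta_j<\gamma,\quad z_j\in\mathbb Z_{\ge0}.$$

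Expanding the $z_j$ in binary expresses their contribution through $O(\log(nW))$ instances of Lemma 2. It remains to treat the weights $1+\delta_j$. By Lemma 1 we may assume that $b$ is nondecreasing. Subtracting $b_1$ from all inputs, we may also assume $b_1=0$.

Let $\kappa(u)=|\{i:b_i\le u\}|$. For $0\le d<D$, let $[k]_d$ denote the $d$th binary digit of $k$, and set

$$\psi_d(a)=\int_0^a[\kappa(u)]_d\,du.$$

Both $\psi_d(a)$ and $a-\psi_d(a)$ are nondecreasing in $a$, and

$$f_b(a)=\int_0^a\kappa(u)\,du=\sum_{d<D}2^d\psi_d(a). \tag{3}$$

Define $b^d_i=\psi_d(b_i)$ and $\bar b^d_i=b_i-b^d_i$. These are linear in $b$, since $b^d_1=0$ and $b^d_{i+1}-b^d_i=[i]_d(b_{i+1}-b_i)$.

Fix $a$ and $d$. Call $y$ *admissible* if $y\ge0$ and, in case $[m]_d=1$, also $y\ge a-\bar b^d_m$. The value $y^*=\psi_d(a)$ is admissible. Consider

$$e_d(y)=\sum_i\Big((y-b^d_i)_++(a-y-\bar b^d_i)_+-(a-b_i)_+\Big).$$

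We claim that

$$e_d(y^*)=0,\qquad e_d(y)\ge(y^*-y)_+\quad\text{for admissible }y. \tag{4}$$

Every summand is nonnegative by subadditivity. At $y=y^*$ its first two arguments never have opposite signs, by the monotonicity noted above, so it vanishes. Now let $y<y^*$ be admissible and put $k=\kappa(a)$.

Case (i): $[k]_d=0$. If $k=0$ then $y^*=0$, contradicting admissibility. Hence $k\ge1$, $a\ge b_k$ and $y^*=b^d_k$. Summand $k$ equals $y^*-y$.

Case (ii): $[k]_d=1$. If $k=m$ then $y^*=a-\bar b^d_m$, contradicting admissibility. Hence $k<m$, $a<b_{k+1}$ and $a-y^*=\bar b^d_{k+1}$. Summand $k+1$ is at least $y^*-y$.

This proves (4). For $0\le\delta<\gamma$ it follows that

$$(1+\delta)f_b(a)=\min_{y_0,\dots,y_{D-1}}\ \sum_{d<D}\left(\frac{f_{b^d}(y_d)+f_{\bar b^d}(a-y_d)}{D}+\delta2^dy_d\right), \tag{5}$$

where each $y_d$ is admissible. Indeed, by (3), the objective minus the left side equals

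$$\sum_{d<D}\Big(e_d(y_d)/D+\delta2^d\big(y_d-\psi_d(a)\big)\Big).$$

Each term is nonnegative by (4) and $\delta2^d\le1/D$, and vanishes at $y_d=\psi_d(a)$.

Sum (5) over $(a,\delta)=(a_j,\delta_j)$. The result consists of $2D$ instances of Lemma 2, a linear term, and at most $2Dm'$ admissibility inequalities. ∎

### 3.1 Complexity

Sort the samples by loss, and call the differences of consecutive losses *gaps*. We build a tree of intervals of samples, starting from the whole sample. An interval with constant loss is a leaf. For any other interval $v$, let $\mu(v)$ be the magnitude of its largest gap. Its children are obtained by cutting at all gaps of that magnitude.

The integers $\mu(v)$ strictly decrease down the tree. Losses within an internal node $v$ differ by less than $n^{\mu(v)+2}$. If $i$ and $j$ lie in different children of $v$, then

$$n^{\mu(v)}\le|\Delta_i-\Delta_j|<n^{\mu(v)+2}. \tag{6}$$

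Each internal node containing $i$ thus accounts for one or two of the magnitudes counted by $K_i$, and each magnitude comes from at most two such nodes. Consequently

$$\tfrac12\Lambda\le\sum_{v\ \rm internal}|v|\le2\Lambda. \tag{7}$$

**Theorem 1 (Upper Bound).** *For every nonconstant $\Delta\in\mathbb R^n$ and the complete preference graph, $F_{\rm slack}$ has a linear formulation of size $O(\Lambda\log^3n)$.*

*Proof.* Every edge joins different children of exactly one internal node $v$. Following the recursion of [3], repeatedly bisect the list of children of $v$. This partitions its edges into complete bipartite graphs, with each sample of $v$ in $O(\log n)$ of them.

For one such graph, let $\theta$ be the midpoint of the gap between its two sides, and write

$$\Delta_j-\Delta_i=(\Delta_j-\theta)+(\theta-\Delta_i).$$

Both terms lie in $[\tfrac12n^{\mu(v)},n^{\mu(v)+2}]$. After rescaling, Lemma 3 applies with $W=2n^2$. For the first term take $a_j=1+s_j$ and $b_i=s_i$. For the second take $a_i=1-s_i$ and $b_j=-s_j$. Node $v$ costs $O(|v|\log^3n)$, and (7) completes the proof. ∎

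The construction is explicit. Its numbers of variables, equations and nonzero coefficients obey the same bound.

## 4 Lower Bounds

In this section we reduce formulations to matrix factorizations, bound those factorizations for weights at separated scales, and apply the result to slack rescaling.

**Definition 3 (Inversion matrix).** Let $c_{ij}=c_{ji}\ge0$ be weights on pairs of $n$ elements. Given a subset $S$ and an ordering $\pi$, a pair is *inverted* if it consists of some $i\in S$ and some $j\notin S$ with $j$ preceding $i$ in $\pi$. The entry $M_c(S,\pi)$ is the total weight of the inverted pairs.

The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices summing to $M$. The next lemma is a local version of Yannakakis' factorization argument [17].

**Lemma 4.** *Suppose that $F(s^0+x)=F(s^0)+H(x)$ for all sufficiently small $x$, where $H(x)$ is $\frac12\sum_{i<j}c_{ij}|x_i-x_j|$ plus a linear function. Then $\operatorname{size}(F)\ge\operatorname{rank}_+M_c$.*

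*Proof.* Take a formulation $(Q,q)$ and a minimizer $z^0$ at $s^0$. Let $\ell$ be the derivative of $q$ at $(s^0,z^0)$, and let $C$ be the cone of feasible directions there. It is described by homogeneous equations and inequalities $\alpha_\rho\ge0$, one for each active inequality of $Q$.

Moving a small distance along $(x,y)\in C$ shows that $H(x)\le\ell(x,y)$. Conversely, given $x$, take a small $\varepsilon>0$ and a minimizer $z^\varepsilon$ at $s^0+\varepsilon x$. Put $y_x=(z^\varepsilon-z^0)/\varepsilon$. Then $(x,y_x)\in C$, and convexity of $q$ gives $\ell(x,y_x)\le H(x)$. So equality holds at $y_x$.

For each ordering $\pi$, the function

$$h_\pi(x)=H(x)-\sum_{j\text{ precedes }i}c_{ij}(x_i-x_j)_+$$

is linear, and $\ell-h_\pi\ge0$ on $C$. By Farkas' lemma, $\ell-h_\pi=\sum_\rho v_\rho(\pi)\alpha_\rho$ on $C$, with all $v_\rho(\pi)\ge0$. Evaluating at $(x,y_x)$ for $x=\mathbf 1_S$ gives

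$$M_c(S,\pi)=\sum_\rho\alpha_\rho(\mathbf 1_S,y_{\mathbf 1_S})\,v_\rho(\pi).$$

This is a nonnegative factorization with at most one term per inequality of $Q$. ∎

**Lemma 5.** *Let $A_1,B_1,A_2,B_2,\dots$ be disjoint sets of samples. Suppose that for each $t$, either $A_t\times B_t$ or $B_t\times A_t$ is contained in the edge set of a preference graph whose edges go from lower to higher loss. Put $c_{ij}=|\Delta_i-\Delta_j|$ on these pairs and $c_{ij}=0$ elsewhere. Then $\operatorname{size}(F_{\rm slack})\ge\operatorname{rank}_+M_c$.*

*Proof.* Give score $4t$ to the lower-loss side of $(A_t,B_t)$ and score $4t-1$ to its other side. Give score $0$ to all remaining samples. At this point $s^0$, the equality $s^0_i-s^0_j=1$ holds for exactly the selected edges. All other terms of (2) are affine nearby. Since $u_+=(|u|+u)/2$, Lemma 4 applies. ∎

**Definition 4 (Ladder).** Put $N=n^9$. A *ladder* for $c$ consists of disjoint nonempty sets $A$ and $B$, a linear order on $B$, and numbers $p_j>0$ for $j\in B$, such that

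- (a) $p_j\le c_{ij}\le2p_j$ for $i\in A$ and $j\in B$;
- (b) $p_l\le p_j/N$ whenever $l<j$ in $B$;
- (c) $c_{jl}\le\min(p_j,p_l)/N$ for distinct $j,l\in B$.

Weights inside $A$ are unrestricted.

**Theorem 2 (Ladder Bound).** *Let $(A_t,B_t)$ be disjoint ladders, with no pair of positive weight leaving any ladder. Let $R=\sum_t|B_t|\ge1$. Then*

$$\operatorname{rank}_+M_c\ \ge\ \frac{\sum_t|A_t||B_t|}{2\log_2(R+1)}. \tag{8}$$

*Proof.* Write $M_c$ as a sum of $r$ nonnegative rank-one terms. We may assume $r\le n^2$, since otherwise (8) holds. We select a family of entries and show that one term can be significant in only a small fraction of them.

*Step 1: the selected entries.* Let $B=\bigcup_tB_t$, and fix an enumeration $a^t_1,a^t_2,\dots$ of each $A_t$. For $X\subseteq B$, define a base ordering by listing each ladder as

$$X\cap B_t,\quad a^t_1,\dots,a^t_{|A_t|},\quad B_t\setminus X.$$

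All unspecified choices are made by a fixed rule.

A *test* is a triple $e=(X,j,k)$ with $j\in X\cap B_t$ for some $t$ and $1\le k\le|A_t|$. Its row is

$$S_e=(X\cap B_t)\cup\{a^t_1,\dots,a^t_{k-1}\}.$$

Its column $\pi_e$ is the base ordering of $X$ with $j$ moved to just after $a^t_k$. The only inverted pair of positive weight is $\{j,a^t_k\}$, so $M_c(S_e,\pi_e)\ge p_j$. The number of tests is

$$2^{R-1}\sum_t|A_t||B_t|. \tag{9}$$

Assign each test to a term contributing at least $p_j/r$ to its entry. Suppose that $e=(X,j,k)$ and $e'=(X',j',k')$ are assigned to the same term. That term has rank one and is entrywise at most $M_c$, so

$$M_c(S_{e'},\pi_e)\,M_c(S_e,\pi_{e'})\ \ge\ p_jp_{j'}/n^4. \tag{10}$$

*Step 2: the cross entries.* Consider any tests $e,e'$ in the same ladder $t$. Suppose that $X$ and $X'$ *agree above $j$*, meaning on all $l\in B_t$ with $l>j$. We bound $M_c(S_{e'},\pi_e)$.

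Only pairs inside the ladder contribute. No pair within $A_t\cup\{l\in B_t:l>j\}$ is inverted. By (a)–(c), every inverted pair therefore either joins $j$ to $A_t$ or has weight at most $2p_j/N$. Pairs of the second kind have total weight at most $p_j/n^7$. It follows that

$$M_c(S_{e'},\pi_e)\le2np_j. \tag{11}$$

If $j\in X'$, then $j$ is inverted with $a^t_i$ exactly when $k'\le i\le k$. If $j\notin X'$, it is inverted with $a^t_i$ exactly when $k<i<k'$. Hence

$$M_c(S_{e'},\pi_e)\le p_j/n^7\quad\text{if }(j\in X',\ k'>k)\text{ or }(j\notin X',\ k'=k). \tag{12}$$

*Step 3: tests sharing a term.* Two tests assigned to the same term obey the following rules.

- (R1) If $X=X'$, they belong to the same ladder.
- (R2) If they belong to the same ladder, $j\le j'$, and $X,X'$ agree above $j$, then $k'=k$ if and only if $j\in X'$.

For (R1), tests with the same $X$ in different ladders have zero cross entries, contradicting (10).

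For (R2), the sets also agree above $j'$, so Step 2 applies to both cross entries. Neither can meet the condition in (12), because their product would then be at most $2p_jp_{j'}/n^6<p_jp_{j'}/n^4$. We have $j'\in X$, either because $j'=j$ or because the sets agree at $j'$. Thus (12), with $e$ and $e'$ exchanged, excludes $k>k'$. Applied directly, it excludes $k'>k$ when $j\in X'$, and $k'=k$ when $j\notin X'$. This proves (R2).

*Step 4: counting.* Fix a term. Let $J(X)\subseteq X$ be the set of $j$ for which some test $(X,j,k)$ is assigned to it. By (R1) and (R2) with $X'=X$, all these tests have the same ladder and the same index, which we call $k(X)$. The term therefore receives exactly $\sum_X|J(X)|$ tests.

For $h\in B$, let $\mathcal F_h$ be the family of sets $X$ with $J(X)\ne\emptyset$ and $\max J(X)=h$. We claim that the subcubes

$$\{Y:X\setminus J(X)\subseteq Y\subseteq X\},\qquad X\in\mathcal F_h, \tag{13}$$

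are pairwise disjoint.

Suppose that the subcubes of $X\ne X'$ meet. Then $X\setminus X'\subseteq J(X)$ and $X'\setminus X\subseteq J(X')$. So the sets differ only within the ladder of $h$, and agree above $h$. Rule (R2), applied to their tests at $h$, gives $k(X)=k(X')$.

Let $j$ be the largest element on which they differ, say $j\in X\setminus X'$. Then $j\in J(X)$. Rule (R2), applied to $(X,j,k(X))$ and $(X',h,k(X'))$, gives $j\in X'$. This contradiction proves the claim.

By disjointness, $\sum_{X\in\mathcal F_h}2^{|J(X)|}\le2^R$. Summing over $h$ and including the sets with $J(X)=\emptyset$ gives

$$2^{-R}\sum_{X\subseteq B}2^{|J(X)|}\le R+1.$$

By Jensen's inequality, the term receives at most $2^R\log_2(R+1)$ tests. Comparing with (9) proves (8). ∎

**Theorem 3 (Worst-Case Lower Bound).** *Let $1\le R\le n/2$. Suppose that $n-R$ samples have loss zero, and that the others have positive losses, any two of which differ by a factor of at least $n^9$. Then*

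$$\operatorname{size}(F_{\rm slack})\ge\frac{(n-R)R}{2\log_2(R+1)}.$$

*This holds for the complete preference graph, and for the bipartite graph that ranks the zero-loss samples above the others. At $R=\lfloor n/2\rfloor$ the bound is $\Omega(n^2/\log n)$.*

*Proof.* Let $A$ be the zero-loss samples and $B$ the others, ordered by loss. With $p_j=\Delta_j$, they form a ladder for the weights of Lemma 5. Apply that lemma and Theorem 2. ∎

**Theorem 4 (Lower Bound for Every Loss Vector).** *For every nonconstant $\Delta\in\mathbb R^n$ and the complete preference graph, $\operatorname{size}(F_{\rm slack})=\Omega(\Lambda/\log^3n)$, with an absolute implied constant.*

*Proof.* Put $r=\operatorname{size}(F_{\rm slack})$. We first show that $r\ge n/2$. Either the minimum or the maximum loss is attained by at most $n/2$ samples. Choose one such sample $j$, and let $A=\{a_1,a_2,\dots\}$ be the samples with a different loss. Apply Lemma 5 to $(A,\{j\})$. The rows $\{j,a_1,\dots,a_{k-1}\}$, and the orderings that list $A$ in order with $j$ just after $a_k$, give a triangular submatrix with positive diagonal. Hence $r\ge|A|\ge n/2$.

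Now decompose the tree of Section 3.1 into heavy paths [16], joining every internal node to a largest child. Moving to any other child at least halves the size. Group the paths by the number of such moves above their top nodes. There are at most $1+\log_2n$ groups, and the top nodes within a group are disjoint. By (7), the internal nodes on the paths of some group have total size at least $\Lambda/(2+2\log_2n)$.

Let $v_1\supset v_2\supset\cdots$ be the internal nodes of a path in this group. Choose $u$ maximizing $u|v_u|$. Then

$$\sum_i|v_i|\le(1+\ln n)\,u|v_u|. \tag{14}$$

Put $A=v_u$. For each positive index $i\in\{u-11,u-22,\dots\}$, choose a sample in $v_i\setminus v_{i+1}$. At least half of these samples lie on one side of $A$. Let $B$ consist of those, so that $u\le22|B|+11$.

For $j\in B$, put $p_j=\min_{a\in A}|\Delta_j-\Delta_a|$, and order $B$ by $p_j$. If $j$ was chosen at $v_i$, then (6) gives

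$$n^{\mu(v_i)}\le p_j<n^{\mu(v_i)+2}.$$

The values $\mu(v_i)$ at chosen indices differ by at least $11$ from one another and from $\mu(v_u)$. This gives (b). It also shows that the range of the losses in $A$ is below $p_j$, which gives (a). Condition (c) is immediate for the weights of Lemma 5. Thus $(A,B)$ is a ladder whenever $B\ne\emptyset$.

Different paths of the group give disjoint sets. By Lemma 5 and Theorem 2, $\sum|A||B|\le2r\log_2n$. Therefore

$$\sum_{\rm paths}u|v_u|\le22\sum|A||B|+11n\le44r\log_2n+22r.$$

Together with (14) and the choice of the group, this gives $\Lambda=O(r\log^3n)$. ∎

**Corollary 1.** *The following hold for slack rescaling on the complete preference graph.*

1. *If the largest and smallest nonzero loss differences have ratio $n^{O(1)}$, the size is $O(n\log^3n)$.*
2. *For $\Delta_j=2^{-j}$, the size is $\Omega(n^2/\log^2n)$.*
3. *For an integer $L\ge1$, the largest size over losses in $[0,1]\cap2^{-L}\mathbb Z$ is $n\min(L,n)$, up to factors polylogarithmic in $n$.*

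*Proof.* In part 1, $K_i=O(1)$, so Theorem 1 applies.

In part 2, let $A$ hold the $\lceil n/2\rceil$ smallest losses, and let $B$ hold every $(\lceil9\log_2n\rceil+1)$th remaining loss. With $p_j=\Delta_j-\max_{a\in A}\Delta_a$, we have $\Delta_j/2\le p_j\le\Delta_j$. Thus $(A,B)$ is a ladder for the weights of Lemma 5, and Theorem 2 applies.

In part 3, $K_i\le\min(n,L+2)$ gives the upper bound. For the lower bound, apply Theorem 3 to as many consecutive powers of $2^{-\lceil9\log_2n\rceil}$ as the precision permits, starting at $1$ and using at most $\lfloor n/2\rfloor$. ∎

## 5 Application to Scheduling

Let $n$ jobs have positive processing times $\tau_1,\dots,\tau_n$. When they run on one machine in order $\pi$ without idle time, job $i$ finishes at

$$C^\pi_i=\tau_i+\sum_{j\text{ precedes }i}\tau_j.$$

The *completion time polytope* $P(\tau)$ is the convex hull of the vectors $C^\pi$. Its *extension complexity* $\operatorname{xc}P(\tau)$ is the least number of inequalities in a polyhedron that has $P(\tau)$ as an affine image. One variable in $[0,1]$ per pair of jobs gives the classical bound $n(n-1)$; see [4, 11]. Equal processing times give $\Theta(n\log n)$ [6].

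We use two published results. First, $P(\tau)$ is described by the inequalities

$$\sum_{i\in S}\tau_iC_i\ \ge\sum_{i,j\in S,\ i\le j}\tau_i\tau_j\qquad(S\subseteq\{1,\dots,n\}), \tag{15}$$

with equality for the full set [14]. Second, the extension complexity of a polytope of positive dimension equals the nonnegative rank of the matrix of slacks of its defining inequalities at its vertices [17]; see also [5].

**Theorem 5 (Completion Time Polytope).** *For every $n\ge2$ there are integer processing times of $O(n\log n)$ bits with*

$$\operatorname{xc}P(\tau)\ge\frac{\lfloor n^2/4\rfloor}{2\log_2n}.$$

*For positive integer processing times of at most $L$ bits, $\operatorname{xc}P(\tau)=O(L^2n\log n)$.*

*Proof.* The slack of (15) at $C^\pi$ is $M_c(S,\pi)$ with $c_{ij}=\tau_i\tau_j$. Hence $\operatorname{xc}P(\tau)=\operatorname{rank}_+M_c$.

Put $R=\lfloor n/2\rfloor$. Let $B=\{1,\dots,R\}$ consist of jobs with $\tau_j=N^j$, and let the remaining jobs $A$ have length $N^{R+1}$. Conditions (a) and (b) hold with $p_j=N^{R+1+j}$. For $j,l\in B$,

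$$c_{jl}=N^{j+l}\le N^{R+\min(j,l)}=\min(p_j,p_l)/N,$$

which is (c). Theorem 2 gives the lower bound.

For the upper bound, let $T_d$ be the set of jobs whose processing time has $d$th binary digit equal to one. Then

$$\sum_{i<j}\tau_i\tau_j|x_i-x_j|=\sum_{0\le d,d'<L}2^{d+d'}\sum_{i\in T_d,\ j\in T_{d'}}(x_j-x_i)_+.$$

Each inner sum is an instance of Lemma 2, with an input repeated if it lies in both sets. Lemma 4 at the origin gives $\operatorname{rank}_+M_c=O(L^2n\log n)$. ∎

## 6 Discussion

Slack and margin rescaling cost the same per cutting plane, but use the structured loss differently. In (1), the losses translate the scores, which leaves the size of a formulation unchanged. In (2), they multiply the hinges. Theorem 2 shows that hinges at separated scales can share very few inequalities, while Lemma 3 shows that hinges at comparable scales can share almost all of them.

Subtraction removes the obstruction. For the bipartite instances of Theorem 3 with losses at most one, $F_{\rm slack}$ is the hinge sum with weights $1+\Delta_j$ minus the hinge sum with unit weights. Both have size $O(n\log^2n)$ by Lemma 3, although their difference can need $\Omega(n^2/\log n)$. This is a gap of the kind studied by Hertrich and Loho [8] for virtual extended formulations.

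The lower bounds concern exact representation at all score vectors by linear constraints. They are not bounds on running time. They do not cover approximation, conic constraints, integer variables, or a program tailored to particular low-dimensional features. Their need for a large dynamic range is inherent, by Theorem 1. Such ranges occur, for example, when a loss on sequences decays geometrically with the length of the correct prefix.

## 7 Conclusions

We have determined the size of exact linearly constrained formulations of slack-rescaled ranking on complete preference graphs, for every loss vector and up to polylogarithmic factors. For exponentially spread losses it is nearly quadratic, so the $O(n\log n)$ cutting plane iteration of [3] has no comparably small counterpart of this kind. The same argument determines the worst-case extension complexity of the completion time polytope within a logarithmic factor.

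It remains open whether that logarithmic gap can be closed, and whether second-order cone constraints give near-linear size for all loss values.

## References

1. Airola, A., Pahikkala, T., Salakoski, T.: Training linear ranking SVMs in linearithmic time using red-black trees. Pattern Recognition Letters 32 (2011)
2. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica 3 (1983)
3. Blaschko, M.B., Mittal, A., Rahtu, E.: An $O(n\log n)$ cutting plane algorithm for structured output ranking. In: German Conference on Pattern Recognition (2014)
4. Brugger, M.: Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes. arXiv:1911.01541
5. Fiorini, S., Kaibel, V., Pashkovich, K., Theis, D.O.: Combinatorial bounds on nonnegative rank and extended formulations. Discrete Mathematics 313 (2013)
6. Goemans, M.X.: Smallest compact formulation for the permutahedron. Mathematical Programming 153 (2015)
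7. Herbrich, R., Graepel, T., Obermayer, K.: Large margin rank boundaries for ordinal regression. In: Advances in Large Margin Classifiers. MIT Press (2000)
8. Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006
9. Hrubeš, P.: On $\varepsilon$-sensitive monotone computations. Computational Complexity 29 (2020)
10. Joachims, T.: Training linear SVMs in linear time. In: ACM SIGKDD Conference on Knowledge Discovery and Data Mining (2006)
11. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization (2011)
12. Mittal, A., Blaschko, M.B., Zisserman, A., Torr, P.H.S.: Taxonomic multi-class prediction and person layout using efficient structured ranking. In: European Conference on Computer Vision (2012)
13. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. In: IEEE Symposium on Foundations of Computer Science (1997)
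14. Queyranne, M.: Structure of a simple scheduling polyhedron. Mathematical Programming 58 (1993)
15. Shitov, Y.: Tropical lower bounds for extended formulations. Mathematical Programming 153 (2015)
16. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. Journal of Computer and System Sciences 26 (1983)
17. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43 (1991)
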